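\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hg}{\widehat g}

\begin{document}

\title{A Sharp Coarse Mesh Condition for the Multilevel Newton Iteration Method for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the multilevel Newton iteration of He, Li and Xie for the first $m$ eigenpairs of a symmetric elliptic problem. Multiple and clustered eigenvalues are allowed. We assume that the sum of the first $m$ eigenvalue errors in the coarsest space is less than half of the gap $g=\lambda_{m+1}-\lambda_m$. Then, for any nested Galerkin spaces, every Newton system is uniquely solvable and the algebraic error obeys a cubic bound whose constants depend only on $g$. In this class of spaces, neither the factor one half nor the cubic bound can be improved. For linear elements on regularly refined meshes and under the same condition, a variant with inexact solves attains the order of the discretization error with work linear in the number of unknowns.
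\end{abstract}

\section{Introduction}
Newton's method converges rapidly from a good initial guess, and the difficulty in using it is to know how good the guess must be. In a multilevel method the guess comes from the coarsest mesh. The question is then how coarse this mesh may be.

He, Li and Xie \cite{HLX} proposed to solve an elliptic eigenvalue problem on a coarse mesh and to take one Newton step on each finer mesh. (The journal version is \cite{HLXYZ}; we refer to the preprint throughout.) Their main result \cite[Theorem 4.1]{HLX} concerns a simple first eigenvalue. If the coarse mesh is sufficiently fine, the computed eigenfunction differs from the finite element eigenfunction by at most the best approximation error. They also formulate the scheme for the first $m$ eigenvalues, but leave its analysis open. Their work estimate assumes that the Newton systems can be solved at linear cost.

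Several related methods have been analyzed. Shifted inverse iteration is studied on two grids in \cite{HuCheng,YangBi}, where the error contributed by the coarse mesh is of fourth order for linear elements, and on many grids in \cite{CHLX,YBHY}. Multigrid eigensolvers of linear complexity are given in \cite{CXX,Hackbusch}, and two-level methods for clusters in \cite{LWX,LX}. These analyses also ask for a sufficiently fine coarse mesh. For matrices, the block Newton and block Jacobi--Davidson iterations have a local convergence theory, including the cubic order in the symmetric case \cite{ASVM,EAS,FGLL,LST}. The results closest to ours concern one vector in a fixed space. There the Newton step is a step of Rayleigh quotient iteration, and a sharp cubic bound holds whenever the Rayleigh quotient is below $(\lambda_1+\lambda_2)/2$. See Notay \cite{Notay03}; the bound also follows from Knyazev \cite[Theorem 1.1.1]{Knyazev}. It rests on the fact that the new vector is a function of the operator applied to the old one. The block step has $m$ shifts and $m$ constraints, and does not have this form.

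The aim of this paper is to prove the sharp bound for blocks of any size and to derive from it the exact coarse mesh condition for the scheme of \cite{HLX}. Let $g=\lambda_{m+1}-\lambda_m$. On level $k$, let $e_k$, $\eps_k$ and $s_k=e_k+\eps_k$ be the discretization, algebraic and total errors in the sum of the first $m$ eigenvalues. Theorem \ref{thm:main} states that, for any nested spaces,
\[
e_1<\frac g2\qquad\Longrightarrow\qquad
\frac{\eps_{k+1}}{g-s_{k+1}}\le\Big(\frac{s_k-e_{k+1}}{g-s_k}\Big)^3\quad\text{for all }k .
\]
The block size, the gaps among $\lambda_1,\dots,\lambda_m$ and the refinement ratio do not enter. For every problem and every $m$ with $g>0$, there are nested spaces that give equality, and others for which the scheme fails at $e_1=g/2$. Under the refinement assumption of \cite{HLX}, we also replace their bound $\delta_h$ for the algebraic error in the energy norm by $C\eta_a(h)\delta_h^3$, in the notation of Section 2. Finally, we prove linear complexity under the same condition $e_1<g/2$, for a variant with inexact solves and a Ritz step of dimension at most $2m$.

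Section 2 collects notation and standard estimates. Section 3 analyzes one Newton step, and Section 4 the multilevel scheme. The work estimate is given in Section 5. Section 6 contains examples, including those that prove sharpness, and Section 7 some concluding remarks.

\section{Finite element method for eigenvalue problems}
Let $V$ be an infinite dimensional real Hilbert space with inner product $a(\cdot,\cdot)$. Let $b(\cdot,\cdot)$ be a second inner product such that $V$ is compactly embedded in its $b$-completion. The norms are $\|\cdot\|_a$ and $\|\cdot\|_b$. The model problem has $V=H_0^1(\Omega)$, $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$ and $b(u,v)=\int_\Omega uv$ on a bounded polyhedral domain $\Omega\subset\mathbb R^d$. Orthogonality refers to $b$ unless stated otherwise. The problem
\begin{equation}\label{eq:evp}
a(u,v)=\lambda b(u,v)\qquad\forall v\in V
\end{equation}
has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $u_1,u_2,\dots$. We fix $m\ge1$ such that
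\[
g:=\lambda_{m+1}-\lambda_m>0 .
\]

Let $V_h\subset V$ be any subspace of finite dimension $N_h\ge m$. The Galerkin problem in $V_h$ has ordered eigenvalues $\bar\lambda_{i,h}$ and orthonormal eigenfunctions $\bar u_{i,h}$. If $N_h=m$, we put $\bar\lambda_{m+1,h}=\infty$. Let $P$ and $\bar P_h$ be the orthogonal projections onto
\[
U=\spn\{u_1,\dots,u_m\},\qquad \bar U_h=\spn\{\bar u_{1,h},\dots,\bar u_{m,h}\}.
\]

The Ritz pairs $(\theta_i,x_i)$ of an $m$-dimensional subspace $\X\subset V_h$ are the Galerkin eigenpairs in $\X$, with $\theta_1\le\dots\le\theta_m$ and $b(x_i,x_j)=\delta_{ij}$. The min-max principle gives $\lambda_i\le\bar\lambda_{i,h}\le\theta_i$. We measure the error of $\X$ by
\[
\eps_h(\X)=\sum_{i=1}^m(\theta_i-\bar\lambda_{i,h})\ge0 .
\]
The sum $\sum_i\theta_i$ equals $\sum_i a(y_i,y_i)$ for every orthonormal basis $\{y_i\}$ of $\X$. For any orthonormal $y_1,\dots,y_l\in V_h$ we have Ky Fan's inequality
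\begin{equation}\label{eq:fan}
\sum_{i=1}^l a(y_i,y_i)\ge\sum_{i=1}^l\bar\lambda_{i,h}.
\end{equation}
We write $P_\X$ for the orthogonal projection onto $\X$. If $\mathcal Y$ also has dimension $m$, then
\begin{equation}\label{eq:proj}
\|P_\X-P_{\mathcal Y}\|_b^2=\|(I-P_{\mathcal Y})P_\X\|_b^2\le\sum_{i=1}^m\|x_i-P_{\mathcal Y}x_i\|_b^2 .
\end{equation}

Define $T:V\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$. With the $a$-orthogonal projection $\Pi_h$ onto $V_h$, set
\[
\delta_h=\sup_{w\in U,\ \|w\|_a=1}\|w-\Pi_hw\|_a,\qquad
\eta_a(h)=\sup_{f\in V,\ \|f\|_b=1}\|Tf-\Pi_hTf\|_a .
\]
The next two statements are standard; see \cite{BO,KO,SF} and \cite[Lemma 4.4]{LWX}. We include the short proofs because we use them without a smallness assumption on $h$.

\begin{proposition}\label{prop:fem}
We have $\delta_h\le\sqrt{\lambda_m}\,\eta_a(h)$ and
\[
\bar\lambda_{i,h}-\lambda_i\le\bar\lambda_{i,h}\delta_h^2\quad(i\le m),\qquad
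\|P-\bar P_h\|_b\le\frac{\lambda_{m+1}}{g}\sqrt{m\lambda_m}\,\eta_a(h)\delta_h .
\]
\end{proposition}
\begin{proof}
Each $w\in\spn\{u_1,\dots,u_i\}$ with $\|w\|_a=1$ equals $Tf$ with $\|f\|_b^2\le\lambda_i$. This gives the first bound. Choose such a $w$ that is $a$-orthogonal to $\bar u_{1,h},\dots,\bar u_{i-1,h}$. Then $\|\Pi_hw\|_a^2=b(f,\Pi_hw)\le(\lambda_i/\bar\lambda_{i,h})^{1/2}\|\Pi_hw\|_a$. Hence $1-\delta_h^2\le\|\Pi_hw\|_a^2\le\lambda_i/\bar\lambda_{i,h}$, which is the second bound.

For $j\le m<l$ we have $(\bar\lambda_{l,h}-\lambda_j)\,b(\Pi_hu_j,\bar u_{l,h})=\lambda_j\,b(u_j-\Pi_hu_j,\bar u_{l,h})$ and $\bar\lambda_{l,h}-\lambda_j\ge g$. Therefore
\[
\|u_j-\bar P_hu_j\|_b\le\Big(1+\frac{\lambda_m}{g}\Big)\|u_j-\Pi_hu_j\|_b
\le\frac{\lambda_{m+1}}{g}\,\eta_a(h)\sqrt{\lambda_m}\,\delta_h ,
\]
where the last step is the Aubin--Nitsche inequality. Now apply \eqref{eq:proj}.
\end{proof}

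\begin{lemma}\label{lem:vec}
Let $\eps=\eps_h(\X)$, $l\le m$, $l<N_h$ and $g_l=\bar\lambda_{l+1,h}-\bar\lambda_{l,h}>0$. Let $Q_l$ be the orthogonal projection onto $\spn\{\bar u_{1,h},\dots,\bar u_{l,h}\}$. Then
\begin{gather*}
\sum_{i\le l}\|x_i-Q_lx_i\|_b^2\le\frac{\eps}{g_l},\qquad
\sum_{i\le l}\|x_i-Q_lx_i\|_a^2\le\frac{\bar\lambda_{l+1,h}}{g_l}\,\eps,\\
\sum_{l<i\le m}\|Q_lx_i\|_a^2\le\frac{\bar\lambda_{l,h}}{g_l}\,\eps .
\end{gather*}
The same holds with $V$ and its eigenpairs in place of $V_h$ and its eigenpairs.
\end{lemma}
\begin{proof}
The numbers $w_j=\sum_{i\le l}b(x_i,\bar u_{j,h})^2$ lie in $[0,1]$ and add up to $l$. Thus
\[
\eps\ge\sum_{i\le l}(\theta_i-\bar\lambda_{i,h})
=\sum_{j>l}(\bar\lambda_{j,h}-\bar\lambda_{l,h})w_j+\sum_{j\le l}(\bar\lambda_{l,h}-\bar\lambda_{j,h})(1-w_j),
\]
and the last sum is nonnegative. The first two quantities in the lemma are $\sum_{j>l}w_j$ and $\sum_{j>l}\bar\lambda_{j,h}w_j$. Their bounds follow from $\bar\lambda_{j,h}-\bar\lambda_{l,h}\ge g_l\bar\lambda_{j,h}/\bar\lambda_{l+1,h}\ge g_l$ for $j>l$. By Bessel's inequality, the third quantity is at most $\bar\lambda_{l,h}\sum_{j\le l}(1-w_j)=\bar\lambda_{l,h}\sum_{j>l}w_j$.
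\end{proof}

\section{A Newton iteration method for several eigenvalues}
In this section $V_h$ is fixed, and $\hg$ is any real number with
\[
0<\hg\le\bar\lambda_{m+1,h}-\bar\lambda_{m,h}.
\]
We identify $V_h$ with $\mathbb R^{N_h}$ through an orthonormal basis. Then $a(\cdot,\cdot)$ is given by a symmetric matrix $A$, and an $m$-tuple of functions is a matrix with $m$ columns. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The following lemma is Temple's inequality (see \cite{Parlett}) applied in an exterior power.

\begin{lemma}\label{lem:temple}
Let the $m$ columns of $Y$ be an orthonormal basis of $\mathcal Y\subset V_h$. Then
\[
\eps_h(\mathcal Y)\big(\hg-\eps_h(\mathcal Y)\big)\le\|(I-YY^T)AY\|_F^2 .
\]
\end{lemma}
\begin{proof}
On $\bigwedge^mV_h$ define the symmetric operator
\[
\mathbf A(v_1\wedge\dots\wedge v_m)=\sum_{i=1}^m v_1\wedge\dots\wedge Av_i\wedge\dots\wedge v_m .
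\]
Its eigenvalues are the sums of $m$ eigenvalues of $A$ with distinct indices. The smallest is $E=\sum_{i\le m}\bar\lambda_{i,h}$, and all others are at least $E+\hg$. So $(\mathbf A-E)(\mathbf A-E-\hg)$ is positive semidefinite.

Let $y_i$ and $r_i$ be the columns of $Y$ and $(I-YY^T)AY$. Put $\Phi=y_1\wedge\dots\wedge y_m$, and obtain $\Phi_i$ from $\Phi$ by replacing $y_i$ with $r_i$. The elements $\Phi,\Phi_1,\dots,\Phi_m$ are mutually orthogonal, with norms $1,\|r_1\|_b,\dots,\|r_m\|_b$. Moreover $(\mathbf A-E)\Phi=\eps_h(\mathcal Y)\Phi+\sum_i\Phi_i$. Hence
\[
0\le\big\langle(\mathbf A-E)\Phi,(\mathbf A-E-\hg)\Phi\big\rangle
=\eps_h(\mathcal Y)\big(\eps_h(\mathcal Y)-\hg\big)+\sum_{i=1}^m\|r_i\|_b^2 .\qedhere
\]
\end{proof}

\subsection{The Newton equations}
Let $\X\subset V_h$ have the Ritz pairs $(\theta_i,x_i)$, $i=1,\dots,m$. The Newton equations of \cite[Algorithm 4.2]{HLX} ask for $(\xi_i,\widetilde u_i)\in\mathbb R^m\times V_h$ such that
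\begin{equation}\label{eq:mixed}
\left\{\begin{aligned}
a(\widetilde u_i,v)-\theta_ib(\widetilde u_i,v)-\sum_{j=1}^m\xi_{ji}b(x_j,v)&=-\theta_ib(x_i,v)&&\forall v\in V_h,\\
b(\widetilde u_i,x_j)&=\delta_{ij},&&j=1,\dots,m.
\end{aligned}\right.
\end{equation}
Let $\X^\perp$ be the orthogonal complement of $\X$ in $V_h$. The constraints say that $\widetilde u_i=x_i+z_i$ with $z_i\in\X^\perp$, and the test functions $v\in\X$ only determine $\xi_i$. So \eqref{eq:mixed} is equivalent to the Jacobi--Davidson correction equation \cite{SV}
\begin{equation}\label{eq:corr}
a(z_i,v)-\theta_ib(z_i,v)=-a(x_i,v)\qquad\forall v\in\X^\perp .
\end{equation}

\begin{theorem}\label{thm:solv}
Assume $\eps:=\eps_h(\X)<\hg/2$ and put $\gamma=\hg-2\eps>0$. Then every $v\in\X^\perp$ with $\|v\|_b=1$ satisfies
\begin{equation}\label{eq:coer}
a(v,v)\ge\bar\lambda_{m+1,h}-\eps\ge\theta_m+\gamma .
\end{equation}
Consequently \eqref{eq:mixed} has exactly one solution for each $i$.
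\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:fan} for $x_1,\dots,x_m,v$. The second follows from $\theta_m\le\bar\lambda_{m,h}+\eps$. Thus the form in \eqref{eq:corr} is positive definite on $\X^\perp$.
\end{proof}

\subsection{One Newton iteration step}
\begin{algorithm}[{One Newton step, \cite[Algorithm 4.2]{HLX}}]\label{alg:step}
Let the Ritz pairs of $\X\subset V_h$ be given.
\begin{enumerate}
\item Solve \eqref{eq:mixed} for $i=1,\dots,m$.
\item Return the Ritz pairs of $\X'=\spn\{\widetilde u_1,\dots,\widetilde u_m\}$.
\end{enumerate}
\end{algorithm}
The constraints in \eqref{eq:mixed} ensure that $\dim\X'=m$.

\begin{theorem}\label{thm:step}
Assume $\eps:=\eps_h(\X)<\hg/2$. Then $\eps':=\eps_h(\X')$ satisfies $\eps'\le\eps$ and
\begin{gather}
\frac{\eps'}{\hg-\eps'}\le\Big(\frac{\eps}{\hg-\eps}\Big)^3,\qquad
\eps'\le\frac{4\eps^3}{\hg^{\,2}},\label{eq:cubic}\\
\eps'(\hg-\eps')\le3\eps^2\,\|P_\X-P_{\X'}\|_b^2 .\label{eq:angle}
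\end{gather}
\end{theorem}
\begin{proof}
We shall bound both the length of the step and the new residual by the decrease $\Delta=\eps-\eps'$.

Let $X$ and $Z$ have the columns $x_i$ and $z_i$. Put $Y=X+Z$, $G=Z^TZ$ and $\Theta=X^TAX=\operatorname{diag}(\theta_i)$. Since $X^TZ=0$, we have $Y^TX=I$ and $Y^TY=I+G$. Equation \eqref{eq:corr} says that the columns of $AY-Y\Theta$ lie in $\X$. Therefore
\begin{equation}\label{eq:AY}
AY=Y\Theta+XM,\qquad M=X^TAZ .
\end{equation}
Multiplication by $Z^T$ gives $M^T+Z^TAZ=G\Theta$. After transposing, this reads
\begin{equation}\label{eq:M}
-M=K+DG,\qquad K=Z^T(A-\theta_mI)Z,\qquad D=\theta_mI-\Theta .
\end{equation}
The matrix $D$ is positive semidefinite, and so is $K-\gamma G$ by \eqref{eq:coer}.

Set $L=(I+G)^{-1/2}$, $S=G^{1/2}L$ and $\sigma=\|S\|_2<1$. The symmetric matrices $G$, $L$, $S$ commute, and $\|G\|_2=\sigma^2/(1-\sigma^2)$. The columns of $YL$ are an orthonormal basis of $\X'$. By \eqref{eq:AY} we have $Y^TAY=(I+G)\Theta+M$, so the Ritz values of $\X'$ add up to $\tr\Theta+\tr(LML)$. With \eqref{eq:M} we obtain
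\begin{equation}\label{eq:dec}
\Delta=\tr(LKL)+\tr(SDS)\ge\gamma\tr(S^2)\ge\gamma\sigma^2 .
\end{equation}
In particular $\eps'\le\eps$.

Next consider the residual $R=(I-P_{\X'})AYL$. By \eqref{eq:AY}, it equals $(I-P_{\X'})XML$. Since $P_{\X'}=YL^2Y^T$, we have
\[
X^T(I-P_{\X'})X=I-L^2=S^2 .
\]
This shows that $\|R\|_F=\|SML\|_F$ and, by \eqref{eq:proj}, that $\sigma=\|P_\X-P_{\X'}\|_b$. From \eqref{eq:M},
\[
-SML=G^{1/2}\,(LKL)+(SDS)\,G^{1/2}.
\]
The two matrices in parentheses are those in \eqref{eq:dec}. They are positive semidefinite, so their Frobenius norms do not exceed their traces. Hence
\[
\|R\|_F^2\le\|G\|_2\,\Delta^2=\frac{\sigma^2}{1-\sigma^2}\,\Delta^2 .
\]

Let $p=\eps'(\hg-\eps')\ge0$. Lemma \ref{lem:temple} gives $p\le\|R\|_F^2$, and therefore
\begin{equation}\label{eq:p}
p\le\sigma^2(p+\Delta^2).
\end{equation}
Inserting $\sigma^2\le\Delta/\gamma$ yields $p(\gamma-\Delta)\le\Delta^3$, that is,
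\[
\eps'(\hg-\eps')(\hg-3\eps+\eps')\le(\eps-\eps')^3 .
\]
The terms of second and third degree in $\eps'$ cancel, and what remains is
\begin{equation}\label{eq:lin}
\eps'\,(\hg^{\,2}-3\hg\eps+3\eps^2)\le\eps^3 .
\end{equation}
The factor in parentheses equals $\big((\hg-\eps)^3+\eps^3\big)/\hg$. So \eqref{eq:lin} is equivalent to $\eps'(\hg-\eps)^3\le(\hg-\eps')\eps^3$, the first bound in \eqref{eq:cubic}. The same factor is at least $\hg^{\,2}/4$, which gives the second bound. Finally $p\le\hg\eps'\le4\eps^3/\hg\le2\eps^2$ and $\Delta\le\eps$, so \eqref{eq:p} implies \eqref{eq:angle}.
\end{proof}

\begin{remark}
For $m=1$, \eqref{eq:cubic} is the known bound for Rayleigh quotient iteration \cite{Knyazev,Notay03}. The proof above applies to the $m$ smallest eigenvalues of any symmetric matrix. The norm of $A$ never appears, which is why the estimate is uniform in the mesh size.
\end{remark}

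\section{Multilevel iteration method}
Let $V_{h_1}\subset V_{h_2}\subset\cdots\subset V$ be finite dimensional spaces with $\dim V_{h_1}\ge m$. They may come from uniform or local refinement, or from raising the polynomial degree.

\begin{algorithm}[{Multilevel scheme, \cite[Algorithms 4.1 and 4.3]{HLX}}]\label{alg:multi}\leavevmode
\begin{enumerate}
\item Solve the eigenvalue problem in $V_{h_1}$ and put $\X_1=\bar U_{h_1}$.
\item For $k=1,2,\dots$, obtain $\X_{k+1}$ from $\X_k$ by Algorithm \ref{alg:step} in $V_{h_{k+1}}$.
\end{enumerate}
The output on level $k$ consists of the Ritz pairs $(\lambda_{i,h_k},u_{i,h_k})$ of $\X_k$.
\end{algorithm}

The discretization, algebraic and total errors on level $k$ are
\[
e_k=\sum_{i=1}^m(\bar\lambda_{i,h_k}-\lambda_i),\qquad
\eps_k=\sum_{i=1}^m(\lambda_{i,h_k}-\bar\lambda_{i,h_k}),\qquad s_k=e_k+\eps_k .
\]
All summands are nonnegative, so these sums also bound the errors of the individual eigenvalues. Note that $\eps_1=0$. Our condition on the coarsest space is
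\begin{equation}\label{eq:cond}
q:=\frac{2e_1}{g}<1 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. Then all Newton systems in Algorithm \ref{alg:multi} are uniquely solvable. For every $k$ we have $s_{k+1}\le s_k$ and
\begin{equation}\label{eq:main}
\frac{\eps_{k+1}}{g-s_{k+1}}\le\Big(\frac{s_k-e_{k+1}}{g-s_k}\Big)^3,\qquad
\eps_{k+1}\le\frac{4s_k^3}{g^2}.
\end{equation}
The eigenfunction approximations satisfy
\begin{align}
\sum_{i=1}^m\|u_{i,h_k}-\bar P_{h_k}u_{i,h_k}\|_a^2&\le\frac{2\lambda_{m+1}}{g}\,\eps_k,\label{eq:fun1}\\
\sum_{i=1}^m\|u_{i,h_k}-Pu_{i,h_k}\|_a^2&\le\frac{\lambda_{m+1}}{g}\,s_k .\label{eq:fun2}
\end{align}
If $e_k\to0$, then $s_k\to0$.
\end{theorem}
\begin{proof}
We use induction on $k$. Suppose that $\X_k$ is defined and $s_k\le e_1<g/2$, as is the case for $k=1$. In $V_{h_{k+1}}$ take
\begin{equation}\label{eq:choice}
\hg=g-e_{k+1},\qquad \eps=\eps_{h_{k+1}}(\X_k)=s_k-e_{k+1}.
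\end{equation}
Since $\eps\ge0$, we have $\hg>g/2$. This $\hg$ is admissible because $\bar\lambda_{m+1,h_{k+1}}\ge\lambda_{m+1}$ and $\bar\lambda_{m,h_{k+1}}\le\lambda_m+e_{k+1}$. Also $\eps/\hg\le s_k/g<1/2$. Hence Theorems \ref{thm:solv} and \ref{thm:step} apply, with $\eps'=\eps_{k+1}$. The inequality $\eps'\le\eps$ means $s_{k+1}\le s_k$, which continues the induction. Since
\[
\hg-\eps=g-s_k,\qquad \hg-\eps'=g-s_{k+1},\qquad 4\eps^3/\hg^{\,2}\le4(s_k/g)^2s_k,
\]
\eqref{eq:cubic} becomes \eqref{eq:main}.

Estimates \eqref{eq:fun1} and \eqref{eq:fun2} are Lemma \ref{lem:vec} with $l=m$, in $V_{h_k}$ and in $V$. For \eqref{eq:fun1}, which is trivial if $\dim V_{h_k}=m$, we use
\[
1-\frac{\bar\lambda_{m,h_k}}{\bar\lambda_{m+1,h_k}}\ge1-\frac{\lambda_m+g/2}{\lambda_{m+1}}=\frac{g}{2\lambda_{m+1}} .
\]
Finally, \eqref{eq:main} gives $s_{k+1}\le e_{k+1}+q^2s_k$, which proves the last statement.
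\end{proof}

\begin{remark}
Condition \eqref{eq:cond} can be written as
\[
\sum_{i=1}^m\bar\lambda_{i,h_1}<\lambda_1+\dots+\lambda_{m-1}+\frac{\lambda_m+\lambda_{m+1}}2 .
\]
The right side increases with each $\lambda_i$. Thus guaranteed lower eigenvalue bounds, such as those of \cite{CG,Liu}, can be used to verify it before any Newton step is taken.
\end{remark}

\begin{remark}
Single eigenspaces are controlled too. Let $\lambda_l<\lambda_{l+1}=\dots=\lambda_r<\lambda_{r+1}$ with $r\le m$, and let $e_k$ be at most half of each of these two gaps. Apply Lemma \ref{lem:vec} with the indices $l$ and $r$, omitting $l$ if $l=0$. For $l<i\le r$, it bounds the energy distance from $u_{i,h_k}$ to $\spn\{\bar u_{l+1,h_k},\dots,\bar u_{r,h_k}\}$ by $C\sqrt{\eps_k}$, where $C$ depends on $\lambda_{r+1}$ and the two gaps.
\end{remark}

\subsection{Convergence rates}
To turn \eqref{eq:main} into rates, we need an elementary lemma. It will be used again in Section 5.

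\begin{lemma}\label{lem:seq}
Let $B\ge1$ and $0\le\chi<1$. Suppose that nonnegative sequences satisfy
\[
s_1\le\min\{\omega_1,g/2\},\qquad \omega_k\le B\omega_{k+1},\qquad
s_{k+1}\le\min\{s_k,\ \omega_{k+1}+\chi_ks_k\}.
\]
Suppose also that $\chi_k\le\chi$ for all $k$, and that $\chi_k\le1/(2B)$ whenever $s_k\le g/(8B)$. Then $s_k\le C\omega_k$ for all $k$, where $C$ depends only on $\chi$ and $B$.
\end{lemma}
\begin{proof}
Choose an integer $j\ge1$ with $\chi^j\le1/(8B)$ and put $C=2jB^{j+1}$. The claim holds for $k=1$; assume it for $k$. If $s_k\le g/(8B)$, then $s_{k+1}\le(1+C/2)\omega_{k+1}\le C\omega_{k+1}$. Otherwise, follow the recursion back by $j$ levels, or to level $1$ if $k\le j$. This gives
\[
s_k\le jB^j\omega_k+\chi^jg/2\le jB^j\omega_k+s_k/2 .
\]
Hence $s_{k+1}\le s_k\le2jB^j\omega_k\le C\omega_{k+1}$.
\end{proof}

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:cond} and let $e_k\le\omega_k$ for all $k$.
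\begin{enumerate}
\item[(i)] If $\omega_k\le B\omega_{k+1}$ for all $k$ and some $B\ge1$, then $s_k\le C\omega_k$ and $\eps_{k+1}\le C\omega_k^3/g^2$ for all $k$. Here $C$ depends only on $B$ and on an upper bound for $q$ that is less than one.
\item[(ii)] If $0<\omega_k\to0$ and $\omega_{k+1}\ge\omega_k^\alpha$ for all large $k$ and some $\alpha\in[1,3)$, then $\eps_k/\omega_k\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:main} and Lemma \ref{lem:seq} with $\chi_k=(2s_k/g)^2\le q^2$.

For (ii), fix $\alpha'\in(\alpha,3)$. Since $s_k\to0$, there is $k_0$ such that, for $k\ge k_0$,
\[
s_k<1,\qquad s_{k+1}\le\max\{2\omega_{k+1},s_k^{\alpha'}\},\qquad
(2\omega_k)^{\alpha'}\le2\omega_k^\alpha\le2\omega_{k+1}.
\]
By induction, $s_{k_0+j}\le\max\{2\omega_{k_0+j},s_{k_0}^{(\alpha')^j}\}$ and $\omega_{k_0+j}\ge\omega_{k_0}^{\alpha^j}$. Hence $s_k\le2\omega_k$ for large $k$, and then $\eps_{k+1}\le32\omega_k^3/g^2=o(\omega_{k+1})$.
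\end{proof}

With $\omega_k=e_k$, part (ii) says that $s_k/e_k\to1$. With $\omega_k$ proportional to a power of $h_k$, it allows $h_{k+1}\approx h_k^\alpha$ for any $1<\alpha<3$. Then $\mathcal O(\log\log(1/h))$ levels suffice to reach the mesh size $h$.

\subsection{Distance to the finite element solution}
Estimate \eqref{eq:angle} measures the step in the weaker norm, and this gains a further factor.

\begin{theorem}\label{thm:super}
Assume \eqref{eq:cond}. Then, with $C$ depending only on $m$, $g$ and $\lambda_{m+1}$,
\begin{equation}\label{eq:super1}
\eps_{k+1}\le Cs_k^2\big(\eps_k+\eta_a^2(h_k)\delta_{h_k}^2\big).
\end{equation}
Assume in addition that $\delta_{h_k}\le B\delta_{h_{k+1}}$ for all $k$ and some $B\ge1$. Then, for all $k$ and all $i\le m$,
\begin{align}
0\le\lambda_{i,h_{k+1}}-\bar\lambda_{i,h_{k+1}}&\le C\eta_a^2(h_k)\delta_{h_k}^6,\label{eq:super2}\\
\|u_{i,h_{k+1}}-\bar P_{h_{k+1}}u_{i,h_{k+1}}\|_a&\le C\eta_a(h_k)\delta_{h_k}^3,\label{eq:super3}
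\end{align}
where $C$ now also depends on $B$ and on an upper bound for $q$ that is less than one.
\end{theorem}
\begin{proof}
Write $\eta=\eta_a(h_k)$ and $\delta=\delta_{h_k}$. Both quantities are nonincreasing in $k$. By \eqref{eq:angle} and \eqref{eq:choice},
\[
\eps_{k+1}\le\frac{6s_k^2}{g}\,\|P_{\X_k}-P_{\X_{k+1}}\|_b^2 .
\]
Insert $\bar P_{h_k}$, $P$ and $\bar P_{h_{k+1}}$ between the two projections. The discrete gaps are at least $g/2$, so \eqref{eq:proj}, Lemma \ref{lem:vec} and Proposition \ref{prop:fem} give
\[
\|P_{\X_k}-P_{\X_{k+1}}\|_b\le\sqrt{2\eps_k/g}+C\eta\delta+\sqrt{2\eps_{k+1}/g}.
\]
As $\bar\lambda_{m,h_k}<\lambda_{m+1}$, Proposition \ref{prop:fem} also gives $e_k\le m\lambda_{m+1}\delta^2\le C\eta\delta$. Thus \eqref{eq:main} yields
\[
\eps_{k+1}\le2s_k^2/g\le2\eps_k+4e_k^2/g\le2\eps_k+C\eta^2\delta^2 .
\]
These three estimates prove \eqref{eq:super1}.

Now apply Corollary \ref{cor:rate}(i) with $\omega_k=m\lambda_{m+1}\delta_{h_k}^2$ and ratio $B^2$. It gives $s_k\le C\delta^2$. Since $\delta\le1$, it also gives $\eps_k\le C\delta_{h_{k-1}}^6\le C\delta^4\le C\eta^2\delta^2$ for $k\ge2$, while $\eps_1=0$. Hence $\eps_{k+1}\le C\eta^2\delta^6$ by \eqref{eq:super1}. This proves \eqref{eq:super2} and, by \eqref{eq:fun1}, also \eqref{eq:super3}.
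\end{proof}

\begin{remark}
Let $m=1$, and choose the sign of $\bar u_{1,h}$ so that $b(u_{1,h},\bar u_{1,h})\ge0$. Then $\|u_{1,h}-\bar u_{1,h}\|_a\le\sqrt2\,\|u_{1,h}-\bar P_hu_{1,h}\|_a$. In \cite{HLX} the ratios $\delta_{h_k}/\delta_{h_{k+1}}$ and $\eta_a(h_k)/\eta_a(h_{k+1})$ are assumed bounded. So \eqref{eq:super3} replaces the bound $\delta_{h_n}$ of \cite[Theorem 4.1]{HLX} by $C\eta_a(h_n)\delta_{h_n}^3$.

For the model problem on a convex domain with linear elements and regular refinement, $\delta_h$ and $\eta_a(h)$ are $\mathcal O(h)$. Corollary \ref{cor:rate}(i) with $\omega_k=Ch_k^2$, followed by \eqref{eq:super1}, gives $\eps_k=\mathcal O(h_k^8)$. The algebraic error in the energy norm is then $\mathcal O(h_k^4)$. This is the order known for one vector on two grids \cite{HuCheng,YangBi}, here obtained for the whole block on every level.
\end{remark}

\section{Work estimate of the multilevel iteration scheme}
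We now replace the exact Newton solves by a fixed number of conjugate gradient steps. For one vector, this way of solving the correction equation was studied by Notay \cite{Notay02}. As is usual in Jacobi--Davidson methods \cite{LWX,SV}, we keep the old vectors in the Ritz step.

We consider the model problem with linear elements on regularly refined simplicial meshes, $h_{k+1}=h_k/2$. Then $N_k:=\dim V_{h_k}$ satisfies $\sum_{k\le n}N_k=\mathcal O(N_n)$, and the stiffness and mass matrices have $\mathcal O(N_k)$ nonzero entries. We use the optimality of the BPX preconditioner \cite{BPX,Oswald}: there are inner products $c_k$ on $V_{h_k}$ and a constant $\kappa$, independent of $k$, such that
\begin{equation}\label{eq:prec}
c_k(v,v)\le a(v,v)\le\kappa\,c_k(v,v)\qquad\forall v\in V_{h_k},
\end{equation}
and a linear system with the form $c_k$ can be solved in $\mathcal O(N_k)$ operations. These constants may depend on the initial mesh. No other property of the discretization is used below.

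\begin{algorithm}[One inexact Newton step]\label{alg:inexact}
Let the Ritz pairs of $\X\subset V_{h_k}$ be given.
\begin{enumerate}
\item For each $i$, apply $\nu$ conjugate gradient steps to \eqref{eq:corr}, starting from zero and preconditioned by the restriction of $c_k$ to $\X^\perp$. Call the result $\widetilde z_i$.
\item Return the lowest $m$ Galerkin eigenpairs in $\X+\spn\{\widetilde z_1,\dots,\widetilde z_m\}$. Denote the span of these eigenfunctions by $\X'$.
\end{enumerate}
\end{algorithm}

Under the assumption of Theorem \ref{thm:solv}, $\|v\|_i^2=a(v,v)-\theta_ib(v,v)$ defines a norm on $\X^\perp$.

\begin{lemma}\label{lem:inexact}
In the notation of Section 3, assume $\eps<\hg/2$ and $\|z_i-\widetilde z_i\|_i\le\rho\|z_i\|_i$ for all $i$, where $0\le\rho<1$. Then the space $\X'$ of Algorithm \ref{alg:inexact} satisfies
\[
\eps_h(\X')\le\Big(\rho^2+(1-\rho^2)\frac{\eps}{\hg-\eps}\Big)\eps .
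\]
\end{lemma}
\begin{proof}
For a matrix $W$ with columns $w_1,\dots,w_m\in\X^\perp$, define
\[
F(W)=\tr\big(2X^TAW+W^TAW-\Theta W^TW\big)
=\sum_{i=1}^m\big(\|w_i-z_i\|_i^2-\|z_i\|_i^2\big).
\]
The second form follows from \eqref{eq:corr}. So $Z$ minimizes $F$, and the matrix $\widetilde Z$ with columns $\widetilde z_i$ satisfies $F(\widetilde Z)\le(1-\rho^2)F(Z)$.

Given $W$, choose an orthogonal matrix $O$ that diagonalizes $W^TW$. The columns $p_j$ of $XO$ are an orthonormal basis of $\X$. The nonzero columns of $WO$ have the form $t_jv_j$, $j\in J$, with $t_j>0$ and orthonormal $v_j\in\X^\perp$. Then
\[
F(W)=\sum_{j\in J}F_j,\qquad F_j=2t_jr_j+t_j^2\gamma_j,
\]
where $r_j=a(p_j,v_j)$ and $\gamma_j=a(v_j,v_j)-a(p_j,p_j)\ge\gamma$. The Rayleigh quotient of $p_j+t_jv_j$ is $a(p_j,p_j)+F_j/(1+t_j^2)$. Replacing each $p_j$, $j\in J$, by any unit vector of $\spn\{p_j,v_j\}$ leaves the system orthonormal. We use this decomposition twice.

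First, \eqref{eq:coer} and $\bar\lambda_{m+1,h}-\eps>\bar\lambda_{m,h}$ show that $\bar U_h\cap\X^\perp=\{0\}$. So $\bar U_h$ is the range of $X+W$ for some $W$, and for this $W$ we have $\sum_jF_j/(1+t_j^2)=-\eps$. Each $F_j$ is nonpositive, since otherwise replacing $p_j+t_jv_j$ by $p_j$ would contradict \eqref{eq:fan}. Hence $F(Z)\le F(W)\le-\eps$.

Second, take $W=\widetilde Z$. The minimum of the Rayleigh quotient on $\spn\{p_j,v_j\}$ is $a(p_j,p_j)-\Delta_j$, where $\Delta_j\ge0$ and $\Delta_j(\Delta_j+\gamma_j)=r_j^2$. Ky Fan's inequality in the space of step 2 gives $\sum_j\Delta_j\le\eps-\eps_h(\X')\le\eps$. Also $-F_j\le r_j^2/\gamma_j\le\Delta_j(1+\eps/\gamma)$. Altogether,
\[
(1-\rho^2)\eps\le-F(\widetilde Z)\le\big(\eps-\eps_h(\X')\big)\,\frac{\hg-\eps}{\hg-2\eps},
\]
and rearranging gives the assertion.
\end{proof}

As usual, we count $\mathcal O(m^3)$ operations for a dense eigenvalue problem of order at most $2m$.

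\begin{theorem}\label{thm:work}
Assume \eqref{eq:cond}. Let $e_k\le\omega_k\le B\omega_{k+1}$ for all $k$, with $\omega_k>0$ and $B\ge1$. Choose $\rho>0$ with $\rho^2\le1/(4B)$ and an integer
\[
\nu\ge\frac12\sqrt{\frac{\kappa\lambda_{m+1}}{(1-q)g}}\ \ln\frac2\rho .
\]
Run Algorithm \ref{alg:multi} with Algorithm \ref{alg:inexact} in place of Algorithm \ref{alg:step}. Then \eqref{eq:fun1} and \eqref{eq:fun2} hold, and $s_k\le C\omega_k$ for all $k$, with $C$ depending only on $q$ and $B$. If $\omega_k\to0$, then
\[
\limsup_{k\to\infty}\frac{\eps_k}{\omega_k}\le\frac{\rho^2B}{1-\rho^2B}.
\]
The work up to level $n$ is $\mathcal O(\nu m^2N_n+M_{h_1})$, where $M_{h_1}$ is the cost of the eigenvalue problem in $V_{h_1}$.
\end{theorem}
\begin{proof}
Suppose $s_k\le e_1$, and consider the step from $\X=\X_k$ with the choice \eqref{eq:choice}. By \eqref{eq:coer}, $a(v,v)\ge(\lambda_{m+1}-s_k)b(v,v)$ on $\X^\perp$. Since $0<\theta_i\le\lambda_m+s_k$, it follows that
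\[
a(v,v)\ge\|v\|_i^2\ge\frac{g-2s_k}{\lambda_{m+1}-s_k}\,a(v,v)\ge\frac{(1-q)g}{\lambda_{m+1}}\,a(v,v)\qquad\forall v\in\X^\perp .
\]
By \eqref{eq:prec}, the preconditioned condition number is at most $\kappa_*=\kappa\lambda_{m+1}/((1-q)g)$. The standard conjugate gradient estimate bounds the relative error in $\|\cdot\|_i$ by $2\exp(-2\nu/\sqrt{\kappa_*})\le\rho$. As $\eps/(\hg-\eps)\le2s_k/g$, Lemma \ref{lem:inexact} gives
\[
\eps_{k+1}\le\chi_k(s_k-e_{k+1}),\qquad
\chi_k=\rho^2+(1-\rho^2)\frac{2s_k}{g}\le\frac{1+3q}{4}<1 .
\]
Thus $s_{k+1}\le s_k$, and by induction these estimates hold on all levels. If $s_k\le g/(8B)$, then $\chi_k\le1/(2B)$. So Lemma \ref{lem:seq} yields $s_k\le C\omega_k$. If $\omega_k\to0$, then $\chi_k\to\rho^2$, and the finite number $\ell=\limsup\eps_k/\omega_k$ satisfies $\ell\le\rho^2B(\ell+1)$. The proofs of \eqref{eq:fun1} and \eqref{eq:fun2} are unchanged.

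It remains to count the operations on level $k$. Compute $y_1,\dots,y_m$ from $c_k(y_j,v)=b(x_j,v)$ for all $v\in V_{h_k}$. Form and factorize the positive definite matrix with entries $b(y_j,x_l)=c_k(y_j,y_l)$. This costs $\mathcal O(m^2N_k)$. To solve a system with $c_k$ on $\X^\perp$, solve it on $V_{h_k}$ and subtract the combination of the $y_j$ that makes the result orthogonal to $\X$. Hence each of the $\nu m$ conjugate gradient steps costs $\mathcal O(mN_k)$. The Ritz step costs $\mathcal O(m^2N_k)$, because $m\le N_k$. Summation over $k$ completes the proof.
\end{proof}

\section{Examples}
The examples in this section concern Algorithm \ref{alg:multi} with exact solves. They involve no numerical experiments.

\subsection{Model eigenvalue problem}
Let $\Omega=(0,1)^2$ and $m=1$, so that $\lambda_1=2\pi^2$ and $g=3\pi^2$. Divide $\Omega$ into four equal squares and cut them along parallel diagonals. The linear element space is spanned by one function $\varphi$, with $a(\varphi,\varphi)=4$ and $b(\varphi,\varphi)=1/8$. Therefore
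\[
e_1=32-2\pi^2<12.3<14.8<g/2 .
\]
So Theorem \ref{thm:main} already applies when the coarsest mesh has a single interior node.

\subsection{Sharpness for general eigenvalue problems}
We use the classical two-dimensional example for Rayleigh quotient iteration \cite{Parlett}.

\begin{proposition}\label{prop:sharp}
Consider any problem \eqref{eq:evp} and any $m$ with $g>0$. For $0<\psi<\pi/2$, let
\begin{align*}
V_{h_1}&=\spn\{u_1,\dots,u_{m-1},\ \cos\psi\,u_m+\sin\psi\,u_{m+1}\},\\
V_{h_k}&=\spn\{u_1,\dots,u_{m+k-1}\},\qquad k\ge2 .
\end{align*}
Then $e_1=g\sin^2\psi$ and $e_k=0$ for $k\ge2$. Moreover:
\begin{enumerate}
\item[(i)] If $e_1<g/2$, the first inequality in \eqref{eq:main} is an equality for every $k$.
\item[(ii)] If $e_1=g/2$, the first Newton step has no solution.
\item[(iii)] If $e_1>g/2$, then $\lambda_{m,h_k}\to\lambda_{m+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
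Let $x_i=u_i$ for $i<m$ and $x_m=cu_m+su_{m+1}$, where $c^2+s^2=1$ and $cs\ne0$. Put $v=-su_m+cu_{m+1}$. On $\X^\perp$, the form $a$ has the eigenfunctions $v,u_{m+2},u_{m+3},\dots$. Both $a(v,v)$ and $\theta_m$ lie in $(\lambda_m,\lambda_{m+1})$. So \eqref{eq:corr} gives $z_i=0$ for $i<m$, and $z_m=\zeta v$ with
\[
g(c^2-s^2)\,\zeta=-gcs .
\]
This has no solution if $c^2=s^2$. Otherwise $\widetilde u_m$ is a multiple of $c^3u_m-s^3u_{m+1}$. The total error of $\X$ is $gs^2$. Hence $s_k/(g-s_k)$ starts at $\tan^2\psi$ and is cubed in each step, which proves (i) and (iii).
\end{proof}

The factor $1/2$ cannot be raised even if only linear elements on uniform meshes are admitted.

\begin{proposition}
Let $m=1$, $c>1/2$ and $\tau>0$. For every sufficiently large $n$ there is a smooth weight $\mu>0$ on $[0,1]$ with the following property. For the problem $-u''=\lambda\mu u$, $u(0)=u(1)=0$, with linear elements on the uniform meshes $h_k=2^{2-3k}$, we have
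\[
e_1<cg,\qquad e_n<\tau g,\qquad s_n>(1-\tau)g .
\]
\end{proposition}
\begin{proof}
Here $a(u,v)=\int_0^1u'v'$. First replace $b$ by the semidefinite form
\[
b_0(u,v)=4\alpha\,u(\tfrac12)v(\tfrac12)+\tfrac{256}{15}\,u(\tfrac{15}{16})v(\tfrac{15}{16}),\qquad\alpha>0 .
\]
Let $\mathcal G\subset H_0^1(0,1)$ consist of the piecewise linear functions with the nodes $1/2$ and $15/16$. Then $V_{h_1}\subset\mathcal G\subset V_{h_2}$, and the $a$-orthogonal complement of $\mathcal G$ is the kernel of $b_0$. So there are just two finite eigenvalues, and their eigenfunctions span $\mathcal G$. Evaluating the Green function $\min\{x,y\}(1-\max\{x,y\})$ at the two nodes shows that $1/\lambda_1$ and $1/\lambda_2$ are the distinct eigenvalues of
\[
\begin{pmatrix}\alpha&8/15\\ \alpha/8&1\end{pmatrix}.
\]
From this matrix and from the hat function that spans $V_{h_1}$, we find
\[
\frac{\lambda_1+\lambda_2}2=\frac{15(\alpha+1)}{28\alpha},\qquad
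\bar\lambda_{1,h_1}=\frac{15}{15\alpha+1}.
\]
Thus $e_1-g/2$ has the sign of $-(15\alpha^2-12\alpha+1)$, which changes at $\alpha=(6+\sqrt{21})/15$. Fix $\alpha$ near this root so that $1/2<e_1/g<\min\{c,1\}$.

Each Newton system splits into a system on $\mathcal G$ and a homogeneous positive definite system on the kernel of $b_0$. By the proof of Proposition \ref{prop:sharp}, all these systems are nonsingular and $s_k\to g$, while $e_k=0$ for $k\ge2$. So the three strict inequalities hold for $b_0$ and all large $n$.

Fix such an $n$, and let smooth positive weights $\mu$ converge weakly to the two point masses. The unit ball of $H_0^1(0,1)$ is bounded and equicontinuous, so the forms $\int_0^1\mu uv$ converge to $b_0$ in norm. Hence $\lambda_1$, $\lambda_2$ and the $\bar\lambda_{1,h_k}$ converge. The first $n$ iterates converge too, because they are obtained from finitely many nonsingular systems. The strict inequalities therefore persist.
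\end{proof}

\begin{remark}
The sum in \eqref{eq:cond} cannot be replaced by the largest eigenvalue error with a threshold independent of $m$. Take a problem with $\lambda_j=j$, and let $V_{h_2}=\spn\{u_1,\dots,u_{m+1}\}$. By the converse of Cauchy's interlacing theorem \cite[Section 4.3]{HJ}, some $m$-dimensional $V_{h_1}\subset V_{h_2}$ has the Ritz values $\theta_i=i+1/(m+1)$. Each error is $g/(m+1)$. Comparing traces shows that a unit vector $v\in V_{h_2}$ orthogonal to $V_{h_1}$ has $a(v,v)=m+1/(m+1)=\theta_m$. So the Newton system for $i=m$ is singular.
\end{remark}

\section{Concluding remarks}
The multilevel Newton scheme of \cite{HLX} is well defined for the first $m$ eigenpairs, and obeys the cubic bound \eqref{eq:main}, once the coarse error in the eigenvalue sum is below half of $\lambda_{m+1}-\lambda_m$. Both statements are optimal over nested Galerkin spaces. The same condition gives linear complexity for the inexact variant of Section 5.

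The optimality concerns the exact Newton scheme. We do not claim it for the inexact variant or for other eigensolvers. Block gradient methods, for instance, converge linearly under a weaker condition on the initial subspace \cite[Section 4.5]{Knyazev}. Our proof also uses that the block contains all eigenvalues below the gap, so it does not cover a block of interior eigenvalues computed on its own.

\end{document}
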